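\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\loss}{\mathcal L}
\newcommand{\Xs}{X^\star}
\newcommand{\Us}{U^\star}
\newcommand{\pp}{\mathfrak p}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\setlist{itemsep=1pt,topsep=3pt,leftmargin=*}
\allowdisplaybreaks

\title{The Statistical Role of Normalization in\\ Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) keeps moving after it has fitted the data, and it owes this behavior to its normalized ascent step. We determine where the motion leads in over-parameterized Gaussian matrix sensing. From \emph{every} full-rank initialization, of any scale, mini-batch SAM with a simple guard on the ascent step recovers a rank-$r$ matrix of size $d$ and condition number $\kappa$ from $m\gtrsim r^3\kappa^8d$ measurements, in polynomially many steps. With noisy labels its time-averaged error reaches the \emph{minimax rate} and stays there. This needs no weight decay and no early stopping, and the perturbation radius can be chosen without knowing the noise level or the rank. The guard eventually switches off, and without it the claim fails for initializations near the origin. We also prove that unmodified SAM recovers the matrix from well-spread initializations of moderate norm, and that its generalization gap becomes small from every initialization. Un-normalized SAM can converge to arbitrarily bad interpolants. The mechanism is that normalization makes SAM behave like a square-root lasso.
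\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization \citep{foret} descends along a gradient evaluated after a short ascent step. For a loss $\loss$, a learning rate $\eta$ and a perturbation radius $\rho$, it sets
\begin{equation}\label{eq:sam}
w\gets w-\eta\nabla\loss\Big(w+\rho\frac{\nabla\loss(w)}{\|\nabla\loss(w)\|}\Big).
\end{equation}
Deleting the denominator gives Un-normalized SAM (USAM). \citet{dai} showed that the two algorithms differ near minima: USAM stops, whereas SAM drifts. Their motivating experiment is over-parameterized matrix sensing, where the test loss of SAM keeps falling after the training loss has become small. Their proofs of drift concern models with two parameters and no test loss.

Drift matters because it might let SAM undo a bad fit. Showing this takes a global analysis of the actual iterates, at a radius that does not vanish, with the statistical error accounted for. We therefore ask:
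\begin{center}
\textbf{\emph{Does normalization carry SAM from an arbitrary initialization to a model that generalizes,\\ how long does that take, and how accurate is the result?}}
\end{center}

\subsection{Setting and Our Contributions}

\textbf{Problem.} Let $\Xs=\Us{\Us}^\top\in\R^{d\times d}$ have nonzero eigenvalues $1=\sigma_1\ge\dots\ge\sigma_r=1/\kappa$. The choice $\sigma_1=1$ only fixes units. We observe
\[
b_i=\ip{A_i}{\Xs}+\xi_i,\qquad i=1,\dots,m,\qquad d\le m\le d^2 .
\]
Each $A_i$ is the symmetric part of an independent standard Gaussian matrix. The noise $\xi_i\sim N(0,\nu^2)$ is independent, with $0\le\nu\le\nF{\Xs}$. The model is $X=UU^\top$ with $U\in\R^{d\times k}$. The samples are split in advance into $N=m/B$ batches $S$ of size $B$, with losses
\[
\loss_S(U)=\frac1{4B}\sum_{i\in S}\big(\ip{A_i}{UU^\top}-b_i\big)^2 .
\]
Write $D=(d+1)/2$. The small parameter of the problem is
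\[
\delta=\sqrt{d/m}+\sqrt{B/d}.
\]

\textbf{Algorithm.} An epoch visits every batch once. The order is arbitrary and may change between epochs. We write $U_t$ for the iterate after $t$ epochs and $X_t=U_tU_t^\top$. The step on batch $S$ is
\begin{equation}\label{eq:step}
\widetilde U=U+\min\Big\{\frac{\rho}{\nF{\nabla\loss_S(U)}},\frac{\theta}{\sqrt{\loss_S(U)}}\Big\}\nabla\loss_S(U),
\qquad U\gets U-\eta\nabla\loss_S(\widetilde U).
\end{equation}
We express the radius through a dimensionless strength $\tau$, in one of two ways:
\[
\text{\emph{constant:} }\ \rho=\tau\sqrt{B/D}\,\nF{\Us},\qquad\quad
\text{\emph{relative:} }\ \rho=\tau\sqrt{B/D}\,\nF{U_t}\ \text{ in the epoch starting at }U_t .
\]
The first is just a way of writing a fixed number $\rho$. The second scales with the weights, in the spirit of \citet{wu} and \citet{kwon}. \emph{Plain SAM} has $\theta=\infty$ and is exactly \eqref{eq:sam} applied to $\loss_S$. \emph{Guarded SAM} has $\theta=2\tau B/D$. The guard shortens the ascent only when the gradient is abnormally small compared with the loss, as happens near $U=0$.

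\textbf{Overview of our contributions.}
\begin{enumerate}
\item In Section~\ref{sec:reg} we describe a whole epoch of SAM, near or far from the minima. It resembles a gradient step on the \emph{square root} of the test loss plus a trace penalty.
\item In Section~\ref{sec:main} we prove that guarded SAM recovers $\Xs$ from every full-rank initialization in polynomial time, and that it attains the minimax error under noise.
\item In Sections~\ref{sec:plain} and~\ref{sec:usam} we show which guarantees hold for plain SAM, why the guard cannot simply be dropped, and that USAM fails.
\end{enumerate}

\textbf{Practical importance of our results.} In this model the optimal error is obtained with $\rho\asymp\sqrt{B/m}\,\nF{U}$. This rule involves neither $\nu$ nor $r$, whereas the usual optimal choice of a trace penalty for the square loss is proportional to $\nu$. For noiseless data, a whole interval of radii gives recovery to any accuracy. Both facts give a statistical meaning to the robustness in $\rho$ reported by \citet{dai}.

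\subsection{Related Work}

\textbf{Dynamics of SAM.} \citet{bartlett} and \citet{wen} identified the drift of SAM toward flat minima. The latter work derives a limiting flow on a smooth manifold of minimizers as $\eta,\rho\to0$. For batch size one this flow decreases the trace of the Hessian. \citet{andriushchenko} studied the bias of USAM in diagonal networks. \citet{chen} proved a generalization advantage of SAM for a convolutional model with signal and noise patches. \citet{baek} noticed that per-example SAM induces $\ell_2$ penalties in two-layer linear networks. \citet{kim} and \citet{compagnoni} showed that SAM can be attracted to saddles.

\textbf{Flatness and matrix sensing.} \citet{ding} proved that interpolants of least Hessian trace recover the target from $O(rd)$ measurements. Global convergence of the trace-decreasing flow is known for diagonal networks \citep{lwa} and for certain two-layer networks with linearly independent data \citep{gatmiry}. The closest result is in a recent preprint on label noise \citep{labelnoise}. It shows that this flow reaches the low-rank solution of matrix sensing from any factorization of full row rank. That work, like ours, uses full rank to guarantee that an expanding direction is present. These flows are limits that live on the set of interpolants, so they fit any noise in the observations. We analyze the discrete mini-batch algorithm at a non-vanishing radius, bound its running time, and show that it removes the noise at the optimal rate.

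\textbf{Small initialization.} Gradient descent recovers $\Xs$ when it starts very near the origin and is stopped in time \citep{lmz,stoger}. The same holds for the subgradient method on the $\ell_1$ loss \citep{ma}, and our inequality \eqref{eq:G} plays the part of the sign-RIP condition used there. Those arguments keep the iterate close to rank $r$ throughout. Here the initial iterate can have arbitrarily large norm and error.

\textbf{Square-root estimators.} That a square-root loss makes the penalty level independent of the noise is the idea of \citet{belloni}. The link between worst-case perturbations and penalized square-root losses goes back to robust regression \citep{elghaoui,xu}. Our final phase combines the usual analysis of such estimators with a potential for the factored dynamics.

\section{Role of Normalization for Regularization}\label{sec:reg}

Let $E=UU^\top-\Xs$. The root-mean-square (RMS) error on a fresh sample is
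\[
s(E)=\big(\nF E^2+\nu^2\big)^{1/2}.
\]

\begin{theorem}[One Epoch of SAM; Informal]\label{thm:informal}
Let $\gamma=\rho\sqrt{D/B}/\nF U$ and suppose that $\delta\ll\gamma\lesssim\tau$. For small $\eta$, one epoch maps $U$ to approximately
\[
U-h\,(G+\lambda I)\,U ,
\]
where $h>0$, $\lambda\in[\gamma/2,2\gamma]$, and $G$ is an approximate subgradient of $s$ at $E$.
\end{theorem}

\begin{proof}[Proof Sketch]
Take $B=1$ and let $z_i$ be the residual. The normalized ascent changes it to roughly $z_i+2\rho\,\mathrm{sign}(z_i)\nF{A_iU}$. Since the descent gradient is evaluated at $\widetilde U$, it contains the extra term $\rho\,(|z_i|+2\rho\nF{A_iU})A_i^2U/\nF{A_iU}$. Over an epoch these terms add up to a weight decay proportional to the size of the perturbed residuals. Dividing the update by that size turns the square loss into its square root.
\end{proof}

Thus SAM behaves like descent on $s(X-\Xs)+\lambda\tr X$, a square-root lasso for matrices. For USAM the length of the ascent step is proportional to the residual, so the corresponding $\lambda$ disappears as the data are fitted. Lemma~\ref{lem:epoch} is the formal version of Theorem~\ref{thm:informal}.

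\section{Role of Normalization for Recovery}

Throughout, $C$ denotes a large absolute constant and $c,c'$ denote small ones. Each result holds with probability at least $1-Ce^{-cd}$ over the data, \emph{simultaneously} for all permitted initializations, batch orders and hyper-parameters. We call $\tau$ \emph{admissible} if $\tau\le c/\sqrt r$ and
\[
\tau\ge C\sqrt\delta\ \ \text{(constant radius)},\qquad\qquad\tau\ge C\delta\ \ \text{(relative radius)}.
\]
Fix an accuracy $\varepsilon\in(0,1)$. Put $\pp=\big(m\kappa(1+\nF{U_0})\big)^C$, and let SAM use any constant learning rate $\eta\le\varepsilon^2/\pp$. We say that a run \emph{recovers $\Xs$ from epoch $t_0$} if both of the following hold for every $t\ge t_0$.
\begin{enumerate}[label=(R\arabic*)]
\item If $\nu=0$, then $\nF{X_t-\Xs}\le\varepsilon$.
\item For every $\ell\ge\pp/(\eta\varepsilon^2)$, we have $\ \frac1\ell\sum_{j=t}^{t+\ell-1}\nF{X_j-\Xs}\le C\tau\sqrt r\,\nu+\varepsilon$.
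\end{enumerate}

\subsection{Recovery from Every Full-Rank Initialization}\label{sec:main}

\begin{theorem}[Global Recovery]\label{thm:main}
Suppose that $\delta\le c'r^{-3/2}\kappa^{-4}$ and that $\tau\le cr^{-1/2}\kappa^{-2}$ is admissible. For every $k\ge d$ and every $U_0$ of rank $d$, guarded SAM with either radius rule recovers $\Xs$ from epoch
\begin{equation}\label{eq:t0}
t_0=\frac\pp\eta\log\Big(2+\frac1{\varepsilon\,\sigma_{\min}(U_0)}\Big).
\end{equation}
After epoch $t_0$ the guard is never active.
\end{theorem}

The condition on $\delta$ says that $m\gtrsim r^3\kappa^8d$ and $B\lesssim d/(r^3\kappa^8)$. We take $c'$ small enough that the range of $\tau$ is nonempty for both rules. The theorem covers Gaussian initializations of every scale. It also covers a start at any full-rank interpolant, however large its test error.

\textbf{Optimality.} Take $B\le d^2/m$ and the relative radius with $\tau=C\delta$. Then $\rho\asymp\sqrt{B/m}\,\nF{U_t}$, and the bound in (R2) is
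\[
C\nu\sqrt{rd/m}+\varepsilon .
\]
By convexity it also holds for the average of the matrices $X_j$. This is the minimax rate for estimating a rank-$r$ matrix \citep{candes}, and it persists however long training continues.

\begin{proof}[Proof Sketch]
The trajectory has three phases.
\begin{enumerate}
\item \textbf{Initial Phase.} The induced weight decay brings $\tr X_t$ down to $O(r)$. The iterate may then be exponentially close to a saddle point.
\item \textbf{Middle Phase.} The iterate escapes all saddles. We follow the eigenvalues of $U^\top(\Xs-\alpha I)^{-1}U$ for two small shifts $\alpha$ of opposite sign. The nonlinear part of the update acts on this matrix by congruence. Sylvester's law of inertia then gives geometric progress, with no alignment or smallness assumption on $U$.
\item \textbf{Final Phase.} Once $X_t$ is close to $\Xs$ in operator norm, we use a potential that is quadratic in the signal directions and linear in the others. It decreases until the error reaches the statistical floor.
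\end{enumerate}
The complete proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{What Holds Without the Guard}\label{sec:plain}

For a well-spread initialization of moderate norm, the guard never acts.

\begin{theorem}[Plain SAM from a Well-Spread Initialization]\label{thm:spread}
Let $\Theta=\nF{U_0}^2\ge Cr$ and $\det(X_0)^{1/d}\ge\Theta/(10d)$. Put $\Lambda=\log(2+\kappa\Theta+1/\sigma_{\min}(U_0))$. If
\[
\delta\le\frac{c}{\Theta^{3/2}\kappa^4}\qquad\text{and}\qquad\frac{C\delta\sqrt\Theta}{\nF{\Us}}\le\tau\le\frac c{\sqrt\Theta\,\kappa^2\Lambda},
\]
then plain SAM with constant radius recovers $\Xs$ from the epoch $t_0$ in \eqref{eq:t0}.
\end{theorem}

For example, let $U_0$ be a multiple of the identity with $\Theta=Cr$, and let $B\le d^2/m$ and $m\gtrsim(r^3\kappa^8+r\kappa^5\log^2d)\,d$. Then $\tau\asymp\delta\sqrt\kappa$ is allowed, and the unmodified algorithm \eqref{eq:sam} attains error $O(\nu\sqrt{\kappa rd/m})+\varepsilon$.

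From an arbitrary initialization, plain SAM may fail to fit the data, but it does not overfit them.

\begin{theorem}[Plain SAM from Any Initialization]\label{thm:plain}
Run plain SAM with an admissible $\tau$, either radius rule, any width $k$ and any $U_0$.
\begin{enumerate}
\item For all $t\ge\pp/\eta$, the RMS training error and the RMS test error differ by at most $C\delta\sqrt r\,\nF{\Xs}$.
\item Suppose that $\delta\le c/(r\kappa)$ and that the RMS training error is at most $1/(4\kappa)$ for all $t\ge t_1$. Then the run recovers $\Xs$ from epoch $t_1+(\pp/\eta)\log(2/\varepsilon)$.
\end{enumerate}
\end{theorem}

Failure to fit does occur, so Theorem~\ref{thm:main} is false for plain SAM with constant radius.

\begin{proposition}[Collapse]\label{prop:collapse}
For plain SAM with a constant admissible radius, $\nF{U_0}\le\tau\nF{\Us}/4$ implies $\nF{U_t}\le\tau\nF{\Us}/4$ for all $t$.
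\end{proposition}

These three results are proved in Appendix~\ref{app:plain}.

\subsection{USAM Stops at Bad Interpolants}\label{sec:usam}

USAM uses $\widetilde U=U+\rho\nabla\loss_S(U)$, and $\rho=0$ gives SGD. The next statement adapts the bounded-travel argument of \citet{dai} to our setting. Its proof is in Appendix~\ref{app:usam}.

\begin{proposition}[USAM]\label{prop:usam}
Let $m\le d^2/5$ and $k\ge d$. For all $\rho\ge0$ and $M>0$, there is a nonempty open set of full-rank initializations from which, for all small enough $\eta$, USAM converges to zero training loss while $\nF{X_t-\Xs}\ge M$ for all $t$.
\end{proposition}

\section{Conclusion}

In matrix sensing, normalization gives SAM a penalty that adapts to the noise and survives interpolation. With a guard near the origin, this yields polynomial-time recovery at the minimax rate from every full-rank initialization.

Several questions remain. We do not expect the factor $r^3\kappa^8$ to be sharp, and we have not optimized the polynomial $\pp$. The analysis needs $B\ll d$, so it does not cover full-batch SAM. For plain SAM from a very large initialization we prove a small generalization gap unconditionally, but recovery only if the data are fitted.

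\begin{thebibliography}{99}\small
\bibitem[Andriushchenko and Flammarion(2022)]{andriushchenko} M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. \emph{ICML}, 2022.
\bibitem[arXiv:2612.13581(2026)]{labelnoise} Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
\bibitem[Baek et~al.(2024)]{baek} C.~Baek, Z.~Kolter, and A.~Raghunathan. Why is SAM robust to label noise? \emph{ICLR}, 2024.
\bibitem[Bartlett et~al.(2023)]{bartlett} P.~Bartlett, P.~Long, and O.~Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. \emph{JMLR}, 2023.
\bibitem[Belloni et~al.(2011)]{belloni} A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\bibitem[Cand\`es and Plan(2011)]{candes} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 2011.
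\bibitem[Chen et~al.(2023)]{chen} Z.~Chen, J.~Zhang, Y.~Kou, X.~Chen, C.-J. Hsieh, and Q.~Gu. Why does sharpness-aware minimization generalize better than SGD? \emph{NeurIPS}, 2023.
\bibitem[Compagnoni et~al.(2023)]{compagnoni} E.~M. Compagnoni et~al. An SDE for modeling SAM: Theory and insights. \emph{ICML}, 2023.
\bibitem[Dai et~al.(2023)]{dai} Y.~Dai, K.~Ahn, and S.~Sra. The crucial role of normalization in sharpness-aware minimization. \emph{NeurIPS}, 2023.
\bibitem[Ding et~al.(2022)]{ding} L.~Ding, D.~Drusvyatskiy, M.~Fazel, and Z.~Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.
\bibitem[El~Ghaoui and Lebret(1997)]{elghaoui} L.~El~Ghaoui and H.~Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM J. Matrix Anal. Appl.}, 1997.
\bibitem[Foret et~al.(2021)]{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
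\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, Z.~Li, S.~Reddi, and S.~Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.
\bibitem[Gordon(1988)]{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Kim et~al.(2023)]{kim} H.~Kim, J.~Park, Y.~Choi, and J.~Lee. Stability analysis of sharpness-aware minimization. arXiv:2301.06308, 2023.
\bibitem[Kwon et~al.(2021)]{kwon} J.~Kwon, J.~Kim, H.~Park, and I.~K. Choi. ASAM: Adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. \emph{ICML}, 2021.
\bibitem[Li et~al.(2018)]{lmz} Y.~Li, T.~Ma, and H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem[Li et~al.(2022)]{lwa} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
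\bibitem[Ma and Fattahi(2023)]{ma} J.~Ma and S.~Fattahi. Global convergence of sub-gradient method for robust matrix recovery: Small initialization, noisy measurements, and over-parameterization. \emph{JMLR}, 2023.
\bibitem[Schechtman(2006)]{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 2006.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wen et~al.(2023)]{wen} K.~Wen, T.~Ma, and Z.~Li. How does sharpness-aware minimization minimize sharpness? \emph{ICLR}, 2023.
\bibitem[Wu et~al.(2020)]{wu} D.~Wu, S.-T. Xia, and Y.~Wang. Adversarial weight perturbation helps robust generalization. \emph{NeurIPS}, 2020.
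\bibitem[Xu et~al.(2010)]{xu} H.~Xu, C.~Caramanis, and S.~Mannor. Robust regression and lasso. \emph{IEEE Trans. Inf. Theory}, 2010.
\end{thebibliography}

\appendix

\section{Basic Properties and Notations}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\sym Y=(Y+Y^\top)/2$. On $\R^m$ let
\[
\ip xy_m=\frac1m\sum_ix_iy_i,\qquad\|x\|_m=\ip xx_m^{1/2},\qquad\psi(x)=\frac{\sqrt B}m\sum_S\|x_S\|_2 .
\]
Then $\|x\|_1/m\le\psi(x)\le\|x\|_m$. For $\varphi\in\{\|\cdot\|_m,\psi\}$, let $c_\varphi\in[\sqrt{2/\pi},1]$ be the mean of $\varphi$ at a standard Gaussian vector. We write these two means as $c_m$ and $c_\psi$, and note that $c_m\ge1-1/m$.

Put $\cA(Y)=(\ip{A_i}Y)_{i\le m}$, and let $z(U)=\cA(E)-\xi$ be the residual. For $v\in\R^S$ and symmetric $Y$, define
\[
A_S[v]=\sum_{i\in S}v_iA_i,\qquad K_S(Y)=\big(\tr(A_iYA_j)\big)_{i,j\in S}.
\]
Let $P$ be the projection onto the range of $\Xs$, and let $P_\perp=I-P$. Block indices $1$ and $2$ refer to these two subspaces. We write $T=\tr X_{22}=\nF{P_\perp U}^2$. Since $E-P_\perp XP_\perp$ has rank at most $2r$,
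\begin{equation}\label{eq:cone}
\|E\|_*\le T+\sqrt{2r}\,\nF E .
\end{equation}

\begin{lemma}[Measurements]\label{lem:design}
Suppose that $\delta\sqrt r\le c$. With probability at least $1-Ce^{-cd}$, the following hold.
\begin{enumerate}[label=(D\arabic*)]
\item For $\varphi\in\{\|\cdot\|_m,\psi\}$ and all symmetric $Y$,
\begin{align*}
|\varphi(\cA Y)-c_\varphi\nF Y|&\le C\delta\|Y\|_*,\qquad
|\varphi(\cA Y-\xi)-c_\varphi s(Y)|\le C\delta(\|Y\|_*+\nu),\\
|\varphi(\cA Y-\xi)-\varphi(\xi)&-c_\varphi(s(Y)-\nu)|\le C\delta(\|Y\|_*+\delta\nu).
\end{align*}
\item For all batches $S$ and unit vectors $v$, the matrix $H=A_S[v]$ satisfies $\|H\|\le C\sqrt d$, $\nF H\ge d/2$, and $\|Hu\|_2\ge\frac34\sqrt D\|u\|_2$ whenever $Pu=u$.
\item For all symmetric $Y$, $\ \big(\frac1N\sum_S\|K_S(Y)-D\tr(Y)I\|^2\big)^{1/2}\le C\delta D\|Y\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(D1) We use the general matrix deviation inequality (\citealp{schechtman}; \citealp[Section~11.1, with the tail form of generic chaining]{vershynin}). Let $\Gamma$ be a standard Gaussian matrix, let $\varphi\le b\|\cdot\|_2$ be a norm, and let $\mathcal T$ be a bounded set of Gaussian width $w(\mathcal T)$. With probability at least $1-2e^{-u^2}$, the oscillation of $x\mapsto\varphi(\Gamma x)-\mathbb E\varphi(\Gamma x)$ on $\mathcal T$ is at most $Cb\,(w(\mathcal T)+u\operatorname{diam}\mathcal T)$.

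Write $\xi=\nu\xi^\circ$ with $\xi^\circ$ standard Gaussian. Apply the inequality to $(Y,x)\mapsto\cA Y-x\xi^\circ$, with $b=m^{-1/2}$ and $u=\sqrt d$. The unit nuclear ball has width at most $C\sqrt d$. The set $\{\|Y\|_*+|x|\le1\}$ and homogeneity give the first two bounds, and hence the third when $\|Y\|_*\ge\nu$. For $\|Y\|_*<\nu$, take a union bound over the sets $\{(Y,\nu):\|Y\|_*\le2^{-j}\nu\}$ with $0\le j\le\lceil\log_2(1/\delta)\rceil$.

(D2) For fixed unit $u$ and $v$, the matrix $H$ is a standard Gaussian in the space of symmetric matrices, and $Hu\sim N(0,(I+uu^\top)/2)$. Thus $\mathbb E\|Hu\|_2^2=D$ and $\mathbb E\nF H^2=dD$, and both norms are $1$-Lipschitz in $H$. Gaussian concentration and a net of size $C^{d+B}$ give the upper bound. Given that bound, nets of constant mesh and size $C^{r+B}$ give the two lower bounds. Here we use $B\le\delta^2d$ and $r\le c^2/\delta^2\le c^2d$. The union over the $N\le d^2$ batches is harmless.

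(D3) The left side is a seminorm in $Y$, and $\|uu^\top-u'u'^\top\|_*\le2\|u-u'\|_2$ for unit vectors. So it suffices to treat $Y=uu^\top$ with $u$ in a $\frac14$-net of size $9^d$. Let $x_S=\max_{\|v\|_2=1}\big|\|A_S[v]u\|_2-\sqrt D\big|$. The standard bound on the extreme singular values of a $d\times B$ Gaussian matrix gives $\mathbb Ex_S^2\le CB$. The function $(\sum_Sx_S^2)^{1/2}$ is $1$-Lipschitz in $(A_i)_i$, so it is at most $C\sqrt m$ with probability at least $1-e^{-3d}$. Finally, $\|K_S(uu^\top)-DI\|\le C\sqrt d\,x_S$ by (D2).
\end{proof}

Appendices~\ref{app:epoch}--\ref{app:plain} are deterministic arguments on this event. The symbol $\poly$ stands for a quantity at most $(m\kappa(1+\nF{U_0}))^{O(1)}$, and $\chi$ stands for a quantity at most $\eta\cdot\poly$. The exponent in $\pp$ is chosen last, so $\chi$ is smaller than every inverse polynomial that occurs below. All iterates will satisfy $\nF U\le\poly$. Since $\nF{\widetilde U-U}\le\rho\le\poly$, an epoch then moves $U$ by at most $\chi$. A subscript $+$ denotes the value one epoch later.

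On batch $S$, put $v=z_S/\|z_S\|_2$, $H=A_S[v]$ and $n=\nF{HU}$. Then \eqref{eq:step} reads
\begin{equation}\label{eq:ascent}
\widetilde U=U+\min\{\rho/n,\,a_0\}\,HU,\qquad U\gets U-\frac\eta BA_S[z_S(\widetilde U)]\,\widetilde U ,
\end{equation}
where $a_0=4\tau\sqrt B/D$ for guarded SAM and $a_0=\infty$ for plain SAM. We use \eqref{eq:ascent} as the definition when the gradient vanishes: if $z_S=0$ then $v$ is any unit vector, and if $n=0$ then $\widetilde U=U$.

\section{Omitted Proof for One Epoch of SAM}\label{app:epoch}

Let $U\ne0$ be the iterate at the start of an epoch, and let $z=z(U)$. Define
\[
\bar n=\sqrt D\,\nF U,\qquad a=\min\{\rho/\bar n,\,a_0\},\qquad\gamma=aD/\sqrt B,\qquad\beta=2\gamma\nF U^2 .
\]
For the relative radius, $\gamma=\tau$. For the constant radius, $\gamma=\tau\nF{\Us}/\nF U$, which the guard caps at $4\tau$.

Let $U_S$ be the iterate at which batch $S$ is used, and let $v_S,H_S,n_S$ be computed there. Write $\Delta_S=a_SH_SU_S$ for the ascent step in \eqref{eq:ascent}. We define four vectors in $\R^m$ blockwise:
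\[
z'_S=z_S(U_S),\qquad w_S=z_S(U_S+\Delta_S),\qquad p_S=(\ip{A_iU_S}{\Delta_S})_{i\in S},\qquad\hat v_S=\sqrt B\,v_S .
\]
Note that $\|\hat v\|_m=1$, $\ip{\hat v}{z'}_m=\psi(z')$, and $\ip{\hat v}x_m\le\psi(x)$ for all $x$. Below, $C_0$ is a sufficiently large constant. The constants $C$ in the next lemma do not depend on it.

\begin{lemma}[Formal Version of Theorem~\ref{thm:informal}]\label{lem:epoch}
Suppose that $\gamma\le10$.
\begin{enumerate}
\item We have $\|w-z'-\beta\hat v\|_m\le C\delta\beta$ and $\|p-\beta\hat v/2\|_m\le C\delta\beta$.
\item Suppose also that $\gamma\ge C_0\delta$. Put $\omega=c_m\|z\|_m+c_\psi\beta$, $h=\eta N\omega$ and $G=\frac1{m\omega}\sum_iw_iA_i$. Then $\omega\asymp s(E)+\beta\ge\delta$, and
\begin{equation}\label{eq:epoch}
U_+=U-h\big[(G+\lambda I+W)U+V\big],
\end{equation}
where $\lambda\in[\gamma/2,2\gamma]$, $\|W\|\le C\delta\gamma$ and $\nF V\le C\delta\gamma\sqrt T+\chi$. For every symmetric $Y$,
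\begin{equation}\label{eq:G}
\ip GY\ge s(E)-s(E-Y)-C\delta\big(\|E\|_*+\|Y\|_*+\delta\nu\big)-\chi .
\end{equation}
\item For guarded SAM, under the hypotheses of part 2, we also have $U_+=(I-h(G+W'))U$ with $\|W'\|\le C\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} As long as $\nF{U_S}\le2\nF U$, (D2) gives $n_S\le C\bar n$, and so
\[
\nF{\Delta_S}\le Ca\bar n=C\gamma\sqrt{B/D}\,\nF U\le C\delta\nF U .
\]
Each step therefore has length at most $\chi\nF U$. By induction along the epoch, $\nF{U_S-U}\le\chi\nF U$ and $\|z'-z\|_m\le\chi$.

Let $\delta_S=\|K_S(U_SU_S^\top)/\bar n^2-I\|$. By (D2) and (D3), $\delta_S\le C$ and $\sum_S\delta_S^2\le CN\delta^2$. Also $|n_S^2/\bar n^2-1|\le\delta_S$. Call $S$ \emph{bad} if $n_S<\bar n/2$, and \emph{good} otherwise. A bad batch has $\delta_S\ge3/4$. For a good batch, $a_S/a$ lies between $1$ and $\bar n/n_S$, so $a_S\le2a$ and $|a_S-a|\le2a\delta_S$.

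We claim that $\|p_S-a\bar n^2v_S\|_2\le Ca\bar n^2\delta_S$. For a good batch this follows from $p_S=a_SK_S(U_SU_S^\top)v_S$. For a bad batch it follows from $\|p_S\|_2\le C\sqrt d\,\nF U\nF{\Delta_S}\le Ca\bar n^2$. Next, $w_S=z'_S+2p_S+q_S$ with $q_S=(\ip{A_i}{\Delta_S\Delta_S^\top})_{i\in S}$, and $\|q_S\|_2\le C\sqrt d\,\nF{\Delta_S}^2\le C\delta a\bar n^2$. Since $2a\bar n^2=\beta\sqrt B$, we obtain
\begin{equation}\label{eq:w}
w_S=\omega_Sv_S+y_S,\qquad\omega_S=\|z'_S\|_2+\beta\sqrt B,\qquad\|y_S\|_2\le C(\delta_S+\delta)\beta\sqrt B .
\end{equation}
Summing squares over $S$ proves part 1.

\emph{Part 2.} Write $s=s(E)$. By \eqref{eq:cone},
\[
C\delta(\|E\|_*+\nu)\le C\delta\beta/\gamma+C\delta\sqrt r\,s\le(s+\beta)/100 .
\]
Hence (D1) shows that both $\omega$ and $\psi(z')+\beta$ lie between $\frac34(s+\beta)$ and $\frac54(s+\beta)$. If $\nF U^2\le\frac12$ then $s\ge\frac12$. Otherwise $\beta\ge\gamma\ge\delta$. In both cases $s+\beta\ge\delta$.

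Summing the steps of the epoch gives, up to an error of Frobenius norm $h\chi$,
\[
U_+=U-h\Big[GU+\frac1{m\omega}\sum_SA_S[w_S]\Delta_S\Big].
\]
We have $\sum_S\omega_S^2\le Cm\omega^2$. By Cauchy--Schwarz, any numbers $x_S$ with $\sum_Sx_S^2\le CN\delta^2$ therefore satisfy
\begin{equation}\label{eq:cs}
\frac{aD}{m\omega}\sum_S\omega_Sx_S\le C\delta\gamma .
\end{equation}
Let $W^\circ=\frac a{m\omega}\sum_S\omega_SH_S^2$ and
\[
\lambda=\frac{aD}{m\omega}\sum_S\omega_S=\gamma\,\frac{\psi(z')+\beta}\omega\in[\gamma/2,2\gamma].
\]
For unit $u$ we have $u^\top H_S^2u=v_S^\top K_S(uu^\top)v_S$. So (D3) and \eqref{eq:cs} give $\|W^\circ-\lambda I\|\le C\delta\gamma$.

Up to an error $\chi$, the good batches contribute $W^{\rm good}U$, where $W^{\rm good}=\frac1{m\omega}\sum_{S\text{ good}}a_SA_S[w_S]H_S$. By \eqref{eq:w} and (D2), each batch, good or bad, contributes at most $CaD\omega_S(\delta_S+\delta)/(m\omega)$ to $\|W^{\rm good}-W^\circ\|$. Thus $W=W^{\rm good}-\lambda I$ has norm at most $C\delta\gamma$.

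By \eqref{eq:cs}, the bad batches contribute a matrix of Frobenius norm at most
\[
\frac{C\sqrt d\,a\bar n}{m\omega}\sum_S\omega_S\delta_S\le C\delta\gamma\nF U .
\]
By (D2), $n_S\ge\frac34\sqrt D\,\nF{PU}-C\sqrt d\,(\sqrt T+\chi\nF U)$. So a bad batch can exist only if $\nF U\le C\sqrt T$. This proves \eqref{eq:epoch}.

For \eqref{eq:G}, we use the two subgradient inequalities
\begin{align*}
\ip z{\cA Y}_m&\ge\|z\|_m\big(\|z\|_m-\|z-\cA Y\|_m\big),\\
\ip{\hat v}{\cA Y}_m&\ge\psi(z')-\psi(z'-\cA Y)\ge\psi(z)-\psi(z-\cA Y)-\chi .
\end{align*}
Apply the third bound of (D1) to $E$ and to $E-Y$. This bounds $\ip{z+\beta\hat v}{\cA Y}_m/\omega$ from below by the right side of \eqref{eq:G}. Now $\ip GY=\ip w{\cA Y}_m/\omega$, while $\|w-z-\beta\hat v\|_m\le C\delta\omega$ and $\|\cA Y\|_m\le C\|Y\|_*$. This gives \eqref{eq:G}.

\emph{Part 3.} The step on batch $S$ is left multiplication by $I-\frac\eta BA_S[w_S](I+a_SH_S)$, with $a_S\le a_0$. Expanding the product over the epoch gives $\|W'\|\le\frac{Ca_0d}{m\omega}\sum_S\omega_S+\chi\le C\tau$.
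\end{proof}

\section{Omitted Proof of Global Recovery}\label{app:main}

\subsection{Initial Phase: The Trace Becomes Small}

Let $R^2=2\sqrt r\,\nF{\Xs}$, so that $2\nF{\Us}^2\le R^2\le2r$. Let $\Psi(U)$ be the squared Frobenius distance from $U$ to the set $\{U':PU'=U',\ \nF{U'}\le R\}$. Then $\sqrt\Psi\le\nF U\le\sqrt\Psi+R$.

\begin{lemma}[Main Conclusion of the Initial Phase]\label{lem:initial}
Consider plain or guarded SAM with $\tau\le c/\sqrt r$.
\begin{enumerate}
\item If $\Psi<R^2/2$, then $\Psi_+\le R^2$. If $\Psi\ge R^2/2$ and $\gamma\ge C_0\delta$, then $\Psi_+\le(1-h\gamma/2)\Psi$.
\item If $\tau$ is admissible, then $\nF{U_t}\le\nF{U_0}+2R$ for all $t$. After $\poly/\eta$ epochs, $\tr X_t\le4R^2$ and $\gamma\ge C_0\delta$ hold forever.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} The first claim holds because an epoch moves $U$ by at most $\chi$. For the second, $\nF U\ge\nF{\Us}$ gives $\gamma\le\tau$, so Lemma~\ref{lem:epoch} applies. The difference between $U$ and its nearest point in the set is $(P_\perp+xP)U$, where $x=(1-R/\nF{PU})_+$. Let $Y=\sym((P_\perp+xP)X)$, so that $\|Y\|_*\le\tr X$. The blocks of $E-Y$ are
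\[
(1-x)X_{11}-\Xs_{11},\qquad\tfrac{1-x}2X_{12},\qquad0 .
\]
If $x>0$, then $\nF{X_{11}}\ge R^2/\sqrt r=2\nF{\Xs}$, and so $\nF{\Xs}\le\nF{E_{11}}$. By convexity in $x$, the first block has norm at most $\nF{E_{11}}$. Hence $s(E-Y)\le s(E)$, and \eqref{eq:G} gives $\ip GY\ge-C\delta(\nF U^2+R^2)-\chi$. Also $\ip U{(P_\perp+xP)U}\ge\Psi$. Measuring the distance from $U_+$ to the same nearest point, \eqref{eq:epoch} yields
\[
\Psi_+\le\Psi-h\big[\gamma\Psi-C\delta(\Psi+R^2)-\chi\big]\le(1-h\gamma/2)\Psi .
\]

\emph{Part 2.} For the relative radius, $\gamma=\tau\ge C_0\delta$ always holds. Since $h\gamma\ge\eta/\poly$, part 1 suffices.

For the constant radius, suppose first that $\nF U\ge C_1\nF{\Us}/\tau$, with $C_1$ a large constant. Then $\beta\ge2C_1\tr\Xs$, while $\|b\|_m\le C\tr\Xs$ by (D1). Since $\ip{A_i(U_S+\Delta_S)}{U_S}=z'_i+b_i+p_i$,
\[
\nF{U_+}^2\le\nF U^2-2\eta N\ip w{z'+p+b}_m+\eta\chi .
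\]
Let $y=\|z'\|_m+\beta$. By Lemma~\ref{lem:epoch}(1) and $\ip{\hat v}{z'}_m\ge0$, the inner product is at least
\[
\|z'\|_m^2+\beta^2/2-C\delta y^2-Cy\|b\|_m\ge y^2/6\ge1 .
\]
So $\nF U$ decreases, and it falls below $C_1\nF{\Us}/\tau$ within $\poly/\eta$ epochs.

Now $R\le2r^{1/4}\nF{\Us}\le\nF{\Us}/\tau$. Whenever $\nF U\le(C_1+2)\nF{\Us}/\tau$, admissibility gives $\gamma\ge\tau^2/(C_1+2)\ge C_0\delta$. By induction, part 1 applies from then on, and $\nF U$ never exceeds its value at that time by more than $2R$. After a further $\poly/\eta$ epochs, $\Psi\le R^2$ holds forever.
\end{proof}

\subsection{Middle Phase: The Signal Grows}

Fix a small absolute constant $c_1$ and put $\varsigma=c_1/\kappa$.

\begin{lemma}[Main Conclusion of the Middle Phase]\label{lem:middle}
Consider guarded SAM. Let $\Theta\ge r$ satisfy $\delta\Theta^{3/2}\le c\kappa^{-4}$ and $\tau\sqrt\Theta\le c\kappa^{-2}$. Suppose that $U_{t_1}$ has rank $d$, and that $\tr X_t\le8\Theta$ and $\gamma\ge C_0\delta$ for all $t\ge t_1$. Then there is $t_2\ge t_1$ such that $\|X_t-\Xs\|\le3\varsigma$ for all $t\ge t_2$, and
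\[
\sum_{t_1\le t<t_2}h_t\le C\sqrt\Theta\,\kappa\log\big(2+\kappa\Theta+1/\sigma_{\min}(U_{t_1})\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the direction of $G$.} Let $L=\max\{1,\|X\|\}$ and $\tilde s=\max\{s(E),\delta\}$. Since $\nF X^2\le\|X\|\tr X$, we have $\tilde s\le C\sqrt\Theta\,L$. The inequality $s(E-Y)\le\tilde s/2+s(E-Y)^2/(2\tilde s)$ turns \eqref{eq:G} into
\[
\ip{\tilde sG-E}Y\ge-\tfrac12\nF Y^2-\tfrac12\delta^2-C\tilde s\,\delta\,(\Theta+\|Y\|_*).
\]
Put $\zeta_0=(\delta\Theta^{3/2})^{1/2}$ and take $Y=\pm\zeta_0Luu^\top$ with $u$ a unit vector. This gives $\|\tilde sG-E\|\le C\zeta_0L$. With $h'=h/\tilde s\le\chi$, Lemma~\ref{lem:epoch}(3) becomes
\begin{equation}\label{eq:riccati}
U_+=\big(I-h'(E+Z)\big)U,\qquad\|Z\|\le\zeta L,\qquad\zeta=C(\zeta_0+\tau\sqrt\Theta).
\end{equation}
Taking $c$ small makes $\zeta/\varsigma^2$ smaller than any given absolute constant.

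\emph{Step 2: the operator norm.} We can write $U_+=U(I-h'U^\top U)+h'(\Xs-Z)U$. If $\|X\|\ge3/2$, then
\[
\|U_+\|\le\big(1-h'(L-1-\zeta L)\big)\|U\|\le(1-h'L/6)\|U\| .
\]
So after a stage with $\sum h'L\le C\log(8\Theta)$, we have $\|X\|\le2$ forever. Since $\|E+Z\|\le3L$, this stage reduces $\sigma_{\min}(U)$ by at most a factor $(8\Theta)^C$.

\emph{Step 3: a congruence.} From now on $\|X\|\le2$. Let $M=I_k-h'U^\top U$. Since $UM=(I-h'X)U$, equation \eqref{eq:riccati} factors as
\[
U_+=FUM,\qquad F=I+h'(\Xs-Z)(I-h'X)^{-1}=I+h'\Xs+O(h'\zeta).
\]
Here $O(\cdot)$ denotes a $d\times d$ matrix with that bound on its operator norm. For $\alpha=\pm\varsigma$, put
\[
J=(\Xs-\alpha I)^{-1},\qquad Q=U^\top JU .
\]
We have $\|J\|\le1/\varsigma$ and $\Xs J=I+\alpha J$, so $F^\top JF=(1+2h'\alpha)J+2h'I+O(h'\zeta/\varsigma)$. Also $M^{-2}=I_k+U^\top(2h'I+O(h'^2))U$. Hence, for every $\mu>0$,
\begin{equation}\label{eq:congruence}
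M^{-1}(Q_+-\mu I_k)M^{-1}=(1+2h'\alpha)Q-\mu I_k+2h'\,U^\top\big[(1-\mu)I+O(\zeta/\varsigma+\mu h')\big]U .
\end{equation}
The bracket is symmetric. It is positive semidefinite when $\mu\le1-\varsigma$, and negative semidefinite when $\mu\ge1+\varsigma$. Write $\lambda_j$ for the $j$th largest eigenvalue. Sylvester's law of inertia, with $\mu$ equal to the respective right side below, gives
\begin{align*}
\lambda_r(Q_+)&\ge\min\{(1+2h'\varsigma)\lambda_r(Q),\ 1-\varsigma\}&&\text{if }\alpha=\varsigma\text{ and }\lambda_r(Q)>0,\\
\lambda_1(Q_+)&\le\max\{(1-2h'\varsigma)\lambda_1(Q),\ 1+\varsigma\}&&\text{if }\alpha=-\varsigma .
\end{align*}
For $\alpha=\varsigma$, we have $J\succeq I$ on the range of $\Xs$. Testing $Q$ on the image of that range under the pseudoinverse of $U$ gives $\lambda_r(Q)\ge\sigma_{\min}(U)^2$. For $\alpha=-\varsigma$, we have $\lambda_1(Q)\le2/\varsigma$. So both thresholds are reached after a stage with $\sum h'\le C\kappa\log(2+\kappa\Theta+1/\sigma_{\min}(U_{t_1}))$, and they are kept forever. Since $h\le C\sqrt\Theta\,Lh'$, the bound on $\sum h_t$ follows.

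\emph{Step 4: back to $X$.} For $\alpha=-\varsigma$, the bound $\lambda_1(Q)\le1+\varsigma$ means that $X\preceq(1+\varsigma)(\Xs+\varsigma I)$. Hence $E\preceq3\varsigma I$.

For $\alpha=\varsigma$, let $\mu=1-\varsigma$, and let $n_+$ count positive eigenvalues. The two Schur complements of $\left(\begin{smallmatrix}J^{-1}&U\\U^\top&\mu I_k\end{smallmatrix}\right)$ give
\[
k+n_+(J^{-1}-X/\mu)=r+n_+(\mu I_k-Q)\le r+(k-r).
\]
So $X\succeq(1-\varsigma)(\Xs-\varsigma I)$, and hence $E\succeq-2\varsigma I$.
\end{proof}

\subsection{Final Phase: The Error Reaches the Statistical Floor}

Work in an eigenbasis of $\Xs$. Define symmetric weights by $c_{ij}=2/(\sigma_i+\sigma_j)$ for $i,j\le r$, by $c_{ij}=1/\sigma_i$ for $i\le r<j$, and by $c_{ij}=0$ for $i,j>r$. The nonzero weights lie in $[1,\kappa]$. Put
\[
\Phi=T+\tfrac12\sum_{i,j}c_{ij}E_{ij}^2,\qquad e=\nF E,\qquad f(e)=\frac{e^2}{e+\nu}\quad(\text{with }f(0)=0).
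\]
Then $T\le\Phi\le T+\kappa e^2/2$ and $e\le\Phi+\sqrt{2\Phi}$.

\begin{lemma}[Main Conclusion of the Final Phase]\label{lem:final}
Consider plain or guarded SAM with $\delta\le\tau\le c/\sqrt r$. Suppose that $\|E\|\le1/(2\kappa)$ and $\gamma\ge C_0\delta$ at all epochs $t\ge t_2$. Then at those epochs
\begin{equation}\label{eq:phi}
\Phi_+\le\Phi-h\big(f(e)/4+\gamma T/2-f_0\big),\qquad f_0=C\tau^2r\nu+\chi .
\end{equation}
The run recovers $\Xs$ from epoch $t_2+(\poly/\eta)\log(2/\varepsilon)$.
\end{lemma}

\begin{proof}
We have $\frac12\tr\Xs\le\tr X_{11}\le\frac32\tr\Xs$, and so $\gamma\le2\tau$. The gradient of $\Phi$ in $X$ is $P_\perp+\Xi$, where $\Xi_{ij}=c_{ij}E_{ij}$. By \eqref{eq:epoch},
\[
\Phi_+\le\Phi-2h\,\big\langle(G+\lambda I+W)U+V,\ (P_\perp+\Xi)U\big\rangle+h\chi .
\]
The matrix $\Xi$ has rank at most $2r$, and
\[
\nF{\Xi\Xs}\le2e,\qquad\nF{\Xi E}\le\kappa e\|E\|\le e/2,\qquad\nF\Xi\le\kappa\sqrt{2r}\,\|E\|\le\sqrt r .
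\]
We bound the three parts of the inner product in turn.

\emph{The term $G$.} The weights were chosen so that $\Xi\Xs+\Xs\Xi=PE+EP$. Therefore
\[
Y:=\sym\big((P_\perp+\Xi)X\big)=E+\sym(\Xi E).
\]
So $\nF{E-Y}\le e/2$, which gives $s(E)-s(E-Y)\ge\frac38f(e)$. By \eqref{eq:cone} and \eqref{eq:G},
\[
\ip GY\ge\tfrac38f(e)-C\delta(T+\sqrt r\,e+\delta\nu)-\chi .
\]

\emph{The term $\lambda I+W$.} We have $(P_\perp+\Xi)X=P_\perp XP_\perp+(P_\perp EP+\Xi X)$. The matrix in the last parentheses has nuclear norm at most $C\sqrt r\,e$. So this term is at least $(\frac12-C\delta)\gamma T-C\gamma\sqrt r\,e$.

\emph{The term $V$.} We have $\nF{\Xi U}^2=\ip\Xi{\Xi X}\le3\sqrt r\,e$. So this term is at least $-C\delta\gamma(T+\sqrt r\,e)-\chi$.

Altogether the inner product is at least $\frac38f(e)+\frac14\gamma T-C_2\tau\sqrt r\,e-C\delta^2\nu-\chi$, for an absolute constant $C_2$. Moreover,
\[
C_2\tau\sqrt r\,e\le f(e)/4+C\tau^2r\nu .
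\]
For $e\ge\nu$ this follows from $f(e)\ge e/2$ and $\tau\sqrt r\le c$. For $e<\nu$ it follows from $f(e)\ge e^2/(2\nu)$ and the AM--GM inequality. This proves \eqref{eq:phi}.

\emph{Proof of (R1).} If $\nu=0$, then $f(e)=e$ and $\Phi\le\poly\cdot(e/4+\gamma T/2)$. Hence $\Phi_+\le(1-h/\poly)\Phi+h\chi$, and so $\Phi_t\le\chi+\poly\cdot\exp(-\eta(t-t_2)/\poly)$. Now use $e\le\Phi+\sqrt{2\Phi}$ and $\eta\le\varepsilon^2/\pp$.

\emph{Proof of (R2).} Let $\bar\omega=\nu+\tau\tr\Xs$. We claim that
\begin{equation}\label{eq:weights}
\omega\big(f(e)/4+\gamma T/2-f_0\big)\ge c\,\bar\omega\,\big(f(e)-Cf_0\big).
\end{equation}
Since $\nF U^2\ge\frac12\tr\Xs$, we have $\beta\ge\tau\tr\Xs$ and thus $\omega\ge c\bar\omega$. This proves \eqref{eq:weights} when its left side is nonnegative. Otherwise $f(e)\le4f_0$ and $\gamma T\le2f_0$. Then $e\le\nu+8f_0$ and $\beta\le6\tau\tr\Xs+4f_0$. Since $f_0\le C\bar\omega$, we get $\omega\le C\bar\omega$. The left side is then at least $-C\bar\omega f_0$, and \eqref{eq:weights} holds again.

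Sum \eqref{eq:phi} over $\ell$ consecutive epochs, using $h=\eta N\omega$, \eqref{eq:weights} and $0\le\Phi\le\poly$. The average of $f(e)$ is at most $y:=Cf_0+\poly/(\eta\ell)$. Since $f$ is convex, the average $\bar e$ of $e$ satisfies $f(\bar e)\le y$. Thus $\bar e\le2y+\sqrt{2\nu y}\le C\tau\sqrt r\,\nu+\varepsilon$.
\end{proof}

\subsection{Putting the Phases Together}

The guard is inactive on batch $S$ when $n_S\ge\rho/a_0$. This threshold equals $\frac14\sqrt D\,\nF{\Us}$ for the constant radius and $\frac14\sqrt D\,\nF U$ for the relative radius.

\begin{lemma}\label{lem:inactive}
If $\|E\|\le3\varsigma$ at the start of an epoch, then $n_S\ge\frac12\sqrt D\,\nF{\Us}$ for every batch of that epoch.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\R^k$ onto the row space of $PU$. Then
\[
\nF{P_\perp U\Pi}=\nF{X_{21}X_{11}^{-1/2}}\le5c_1\sqrt{r/\kappa}\le5c_1\nF{\Us},\qquad\nF{PU}^2\ge(1-3c_1)\nF{\Us}^2 .
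\]
By (D2), for small $c_1$,
\[
\nF{H_SU}\ge\nF{H_SU\Pi}\ge\tfrac34\sqrt D\,\nF{PU}-Cc_1\sqrt d\,\nF{\Us}\ge0.6\sqrt D\,\nF{\Us}.
\]
Replacing $U$ by $U_S$ costs at most $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:initial}, we have $\tr X_t\le8r$ and $\gamma\ge C_0\delta$ from some epoch $t_1\le\poly/\eta$ on. Every guarded step is left multiplication by a matrix within $\chi$ of the identity. Hence $\sigma_{\min}(U_{t_1})\ge\exp(-\poly)\,\sigma_{\min}(U_0)$. Apply Lemma~\ref{lem:middle} with $\Theta=r$. Since $h\ge\eta/\poly$, it gives $t_2\le(\poly/\eta)\log(2+1/\sigma_{\min}(U_0))$. Lemma~\ref{lem:final} then gives recovery.

For the constant radius, Lemma~\ref{lem:inactive} shows that the guard is inactive after $t_2$. For the relative radius we also need $\nF U\le2\nF{\Us}$. After $t_2$ we have $e^2\le\|E\|\|E\|_*\le9r$, so $f(e)\ge e^2/(4\sqrt r)\ge\tau\kappa e^2$. Then \eqref{eq:phi} gives $\Phi_+\le\Phi-h(\tau\Phi/2-f_0)$. After $\poly/\eta$ more epochs,
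\[
T\le\Phi\le C\tau r^{3/2}+\chi\le r/\kappa\le\tr\Xs .
\]
Thus $\nF U^2\le\frac52\tr\Xs$, as required.
\end{proof}

\section{Omitted Proofs for Plain SAM}\label{app:plain}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
We run guarded SAM and show that the guard is never active. The run is then also a run of plain SAM.

Whenever $\nF U\le2\sqrt\Theta$, the lower bound on $\tau$ gives $\gamma\ge C_0\delta$. By Lemma~\ref{lem:initial}(1) and induction, $\Psi_t\le\Theta$ and $\nF{U_t}\le\sqrt\Theta+R\le2\sqrt\Theta$ for all $t$. So Lemma~\ref{lem:middle} applies with $t_1=0$, and Lemma~\ref{lem:final} gives recovery. After $t_2$ the guard is inactive by Lemma~\ref{lem:inactive}.

Before $t_2$ we follow the determinant. By (D1), $\|G\|\le C$ and $|\tr G|\le C\|\cA(I)\|_m\le C\delta d$. Lemma~\ref{lem:epoch}(3) therefore gives $\log\det X_+\ge\log\det X-Ch\tau d$. Since $\tau\sum_{t<t_2}h_t\le C\tau\sqrt\Theta\,\kappa\Lambda$ is a small constant, we have $\det(X_t)^{1/d}\ge\Theta/(20d)$ for all $t\le t_2$.

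Let $x_1,\dots,x_d$ be the eigenvalues of $dX_t/\Theta$. Then $\sum_j\log x_j\ge-3d$ and $\sum_jx_j\le4d$. For any $x\in(0,1)$, at most $7d/\log(1/x)$ of them are smaller than $x$. Take $x$ to be a small absolute constant. By (D2), every $H=A_S[v]$ with $v$ a unit vector satisfies
\[
\nF{HU_t}^2=\tr(H^2X_t)\ge\frac{x\Theta}d\Big(\frac{d^2}4-\frac{Cd^2}{\log(1/x)}\Big)\ge\frac{x\,d\,\Theta}8\ge D\nF{\Us}^2 .
\]
The last step uses $\Theta\ge Cr$. Replacing $U_t$ by $U_S$ costs at most $\chi$, so the guard is inactive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
By Lemma~\ref{lem:initial}(2), after $\poly/\eta$ epochs we have $\|E\|_*+\nu\le C\sqrt r\,\nF{\Xs}$ and $\gamma\ge C_0\delta$. The RMS training error is $\|z\|_m$ and the RMS test error is $s(E)$. So part 1 follows from the second bound of (D1) and $1-c_m\le\delta$. Under the hypotheses of part 2, part 1 gives $\|E\|\le s(E)\le1/(4\kappa)+C\delta r\le1/(2\kappa)$. Now apply Lemma~\ref{lem:final}.
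\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Suppose that $\nF U\le\tau\nF{\Us}/4$. If $\nF U<\tau\nF{\Us}/10$, the bound persists because an epoch moves $U$ by at most $\chi$. Otherwise $\gamma\in[4,10]$, so Lemma~\ref{lem:epoch} applies with $\lambda\ge2$. Taking $Y=X$ in \eqref{eq:G} gives $\ip GX\ge-\tr X-C\delta\tr\Xs-\chi$. By \eqref{eq:epoch},
\[
\nF{U_+}^2\le\nF U^2-2h\big[(1-C\delta)\tr X-C\delta\tr\Xs-\chi\big].
\]
The bracket is positive, because $\tr X\ge\tau^2\tr\Xs/100$ and $\tau^2/\delta$ is at least a large constant.
\end{proof}

\section{Omitted Proof for USAM}\label{app:usam}

\begin{proof}[Proof of Proposition~\ref{prop:usam}]
Let $n=d(d+1)/2$. The span of the $A_i$ is a uniformly random subspace of codimension $n-m\ge0.6n$ in the symmetric matrices. The escape theorem of \citet{gordon} says that a random subspace of codimension $j$ misses a closed subset of the unit sphere of Gaussian width $w<j/\sqrt{j+1}$ with probability at least $1-3.5\exp(-(j/\sqrt{j+1}-w)^2/18)$. The positive semidefinite matrices of unit norm have width at most $\mathbb E\nF{(A_1)_+}\le\sqrt{n/2}$, where $(A_1)_+$ is the positive part of $A_1$. So with the stated probability, the span contains no nonzero positive semidefinite matrix. By separation, $\ker\cA$ contains a positive definite matrix.

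The map $\cA$ is onto. Adding a large multiple of that kernel matrix to any solution of $\cA(X)=b$ gives an interpolant $U^\circ$ of rank $d$ whose error exceeds $M+1$. The Gram matrix $K(U)=(\ip{A_iU}{A_jU})_{i,j\le m}$ is positive definite at $U^\circ$. Fix a small closed ball around $U^\circ$ on which $U$ has rank $d$ and error at least $M$. Constants below may depend on everything except $\eta$ and the iterate.

Within this ball, the residual after the ascent step is $w_S=\big(I+\frac{2\rho}BK_S(X)\big)z_S+O(\|z\|_2^2+\eta\|z\|_2)$. One epoch therefore gives
\[
\nF{U_+-U}=O(\eta\|z\|_2),\qquad z_+=z-\tfrac{2\eta}BK(U)w+O(\eta\|z\|_2^2+\eta^2\|z\|_2).
\]
Since $K_S(X)\succeq0$, the function $\mathcal V=z^\top K(U)^{-1}z$ satisfies
\[
\mathcal V_+\le\mathcal V-\tfrac{4\eta}B\|z\|_2^2+O(\eta\|z\|_2^3+\eta^2\|z\|_2^2)\le(1-\Omega(\eta))\mathcal V
\]
when $\eta$ and $\|z\|_2$ are small. The total distance traveled is thus $O(\|z(U_0)\|_2)$. For $U_0$ close enough to $U^\circ$, the iterates never leave the ball and converge to an interpolant.
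\end{proof}

\end{document}
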